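\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bx}{{\boldsymbol{x}}}
\newcommand{\By}{{\boldsymbol{y}}}
\newcommand{\Bz}{{\boldsymbol{z}}}
\newcommand{\Bh}{{\boldsymbol{h}}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Lipschitz regularity across rough random interfaces and a critical decay rate in shape uncertainty quantification}
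\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a planar elliptic interface problem in which the radius of the inclusion is a random Fourier series with $d$ terms and coefficients of size $j^{-p}$, $p>\frac12$. Lipschitz bounds that are independent of $d$ are usually derived from the smoothness of the interface, which is lost for $p\le\frac32$. We prove that such bounds hold, with all moments and for every contrast, if and only if $p\neq\frac32$. For $p<\frac32$ the limiting interface is a fractal curve, for instance a Brownian one, and yet the gradient of the solution is bounded. At $p=\frac32$ the solution can fail to be H\"older continuous for some exponent below one, almost surely and near every point of the interface. We then turn to point values of the solution as functions of the shape parameters. For every $p\ne\frac32$ they are determined by the first $J$ parameters up to a root mean square error $O(J^{-p+\eps})$, uniformly in $d$. For $p<\frac32$, the kink caused by the interface crossing the evaluation point is absent in the limit $d=\infty$.
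\end{abstract}

\section{Introduction}

When the shape of an inclusion is known only statistically, its radius is commonly modeled by a Fourier series with $d$ random coefficients of size $j^{-p}$. The decay $p$ describes how rough the shapes are. The dimension $d$ is a resolution chosen by the modeler, and it is large when $p$ is small. The analysis of surrogates and sampling methods therefore rests on regularity estimates that do not deteriorate as $d$ grows. In this work we determine for which $p$ the most basic of these estimates, a bound on the gradient of the solution, is true.

The established techniques need fast decay. Perturbation methods \cite{HL} expand the solution with respect to a small, smooth deformation. The mapping approach \cite{CNT,HPS,HSSS} pulls the problem back to a fixed geometry and shows that the transported solution is holomorphic in the parameters. It also underlies the recent results on neural shape surrogates \cite{HS} and on log-Gaussian shapes \cite{DHNS}. A pullback is uniformly elliptic as long as the deformation is bi-Lipschitz. For a Fourier series with bounded random coefficients, the slope of the radius is bounded independently of $d$ for all parameters if $p>2$, and almost surely if $p>\frac32$. If $p\le\frac32$, the limiting radius is not even in $H^1$.

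Our starting point is the work of Scarabosio \cite{Sca19,Sca21} on values of the solution at points that the interface can cross. She shows that these are Lipschitz functions of the parameters, piecewise smooth with a kink along a hyperplane, and that the bounds are independent of $d$ if $p>2$ \cite[Sect.~2.4]{Sca21}. She then trains neural network surrogates for $p=1,2,3$ and contrasts up to $1000$. They perform well in all cases, with at most a mild dependence on $d$. The case $p=1$ is far outside the theory, since the interface then has the roughness of a Brownian path. A single corner already makes the gradient unbounded \cite{Kel}, and for measurable coefficients one has only a H\"older exponent that degenerates with the contrast. One would thus expect the Lipschitz bound to be lost for all $p\le \frac32$. We show that it is lost at $p=\frac32$ only.

The reason is that a very rough graph is very steep. In a small disc, most vertical segments do not meet it, so the coefficient is close to a function of one variable, that is, to a \textsl{laminate}. Solutions in laminates have bounded gradients by a theorem of Chipot, Kinderlehrer and Vergara Caffarelli \cite{CKV}. Gradient bounds for composites that are close to laminates are due to Li and Vogelius \cite{LV}, Li and Nirenberg \cite{LN}, Dong \cite{Dong}, and Dong and Xu \cite{DX}. The interfaces in these works are of class $C^{1,\gamma}$ or $C^{1,\mathrm{Dini}}$. We use their perturbation argument, but obtain the closeness to laminates from the irregularity of the interface. We are not aware of earlier gradient bounds across interfaces of Brownian type.

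On the probabilistic side, we measure irregularity through occupation measures and use Berman's method of local nondeterminism \cite{Ber,GH}. That occupation measures can have a regularizing effect is known for ordinary differential equations \cite{CG}. The use of a random scale at which a regularity theory sets in is borrowed from stochastic homogenization \cite{AS}. The critical case uses planar quasiconformal maps \cite{AIM} and a small ball estimate in the spirit of \cite{KL}.

Our contributions are the following. (1) For every $p>\frac12$ with $p\neq\frac32$, and every contrast, all moments of the Lipschitz constant of the solution are bounded uniformly in $d$. (2) For $p=\frac32$ the Lipschitz constant diverges almost surely, and a definite amount of H\"older regularity is lost. These two statements form Theorem \ref{thm:main}. (3) For $p\neq\frac32$ we obtain dimension-independent sensitivity and truncation estimates for point values (Theorem \ref{thm:point}). For $p<\frac32$ and $d=\infty$ we show that point values have no kink (Theorem \ref{thm:kink}).

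Section \ref{sec:model} describes the model and states the main theorem. The gradient bounds are proved in Section \ref{sec:bounds}, and their failure at the critical decay in Section \ref{sec:critical}. Point values are treated in Section \ref{sec:point}, after which we draw some conclusions.

\section{Interface problems with a rough stochastic interface}\label{sec:model}

Subsection \ref{ssec:radius} introduces the random radius and Subsection \ref{ssec:problem} the boundary value problem. The main theorem is stated in Subsection \ref{ssec:main}, and Subsection \ref{ssec:logpolar} sets up the coordinates in which it is proved.

\subsection{The random radius}\label{ssec:radius}

Let $\psi_{2j-1}(\varphi)=\sin j\varphi$ and $\psi_{2j}(\varphi)=\cos j\varphi$. For $d\in\bbN\cup\{\infty\}$ and $\By=(y_j)_{j\ge1}$ we set, as in \cite{Sca21},
\begin{equation}\label{eq:radius}
r_d(\varphi)=r_0(\varphi)+\sum_{j=1}^d b_jy_j\psi_j(\varphi).
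\end{equation}
For a finitely supported sequence $\Bz$ we write $g_{\Bz}=\sum_j b_jz_j\psi_j$.

\begin{assumption}\label{ass}
The function $r_0$ is $2\pi$-periodic and of class $C^2$. There are $p>\frac12$ and $C_b\ge1$ such that $C_b^{-1}j^{-p}\le b_j\le C_bj^{-p}$ for all $j$. The $y_j$ are independent and identically distributed, with an even, log-concave density.
\end{assumption}

This covers the uniform distribution of \cite{Sca21} and the Gaussian distribution. In the Gaussian case with $b_{2j-1}=b_{2j}=c/j$, the perturbation $r_\infty-r_0$ is a multiple of a Brownian bridge minus its mean. We write $H=p-\frac12$. Assumption \ref{ass} is in force throughout. The constants $c,C>0$ are deterministic and independent of $d$ unless stated otherwise.

We use the following properties of log-concave laws. They have moments of all orders, and they are preserved by products and linear maps \cite{Pre}. A log-concave vector in $\bbR^k$ with covariance at least $\sigma^2 I$ has a density bounded by $C_k\sigma^{-k}$ \cite[Thm.~5.14]{LoV}. Finally, the one-dimensional Poincar\'e inequality \cite{Bob} tensorizes to
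\begin{equation}\label{eq:poincare}
\operatorname{Var}\phi(y_1,\dots,y_n)\le C\,\bbE|\nabla\phi(y_1,\dots,y_n)|^2
\end{equation}
for locally Lipschitz $\phi$, with $C$ independent of $n$.

\begin{lemma}\label{lem:radius}
Let $1\le m<\infty$ and $0<\eps<H$. For $1\le J\le d\le\infty$ we have $(\bbE\|r_d-r_J\|_\infty^m)^{1/m}\le CJ^{-H+\eps}$. If $p=\frac32$, then $(\bbE\|r_J''\|^m_\infty)^{1/m}\le CJ^{1+\eps}$. If $p>\frac32$ and $0<\gamma<\min\{1,p-\frac32\}$, then $\bbE\|r_d\|^m_{C^{1,\gamma}}\le C$.
\end{lemma}
\begin{proof}
We may assume $m\ge\max\{2,1/\eps\}$. Let $T$ be a sum of terms of \eqref{eq:radius} with indices in $[2^k,2^{k+1})$. The Marcinkiewicz--Zygmund inequality gives $\bbE|T(\varphi)|^m\le C2^{-kHm}$. The inequalities of Bernstein and Nikolskii give $\|T^{(i)}\|_\infty\le C2^{k(i+1/m)}\|T\|_{L^m}$ for $i=0,1,2$. The claims follow by summing over $k$, after interpolating between $i=1$ and $i=2$ for the last one.
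\end{proof}

In particular, $r_d\to r_\infty$ uniformly, almost surely, by the Borel--Cantelli lemma.

\subsection{Model problem}\label{ssec:problem}

Let $0<R_-<R_+$, let $D\subset\bbR^2$ be a bounded Lipschitz domain containing the closed disc $\overline{B_{R_+}}$, and let $K=\{R_-\le|\Bx|\le R_+\}$. We fix a contrast $\alpha_i>0$, $\alpha_i\ne1$. The interface is $\Gamma_d=\{|\Bx|=r_d(\arg\Bx)\}$. For $f\in L^\infty(D)$, we denote by $u_d\in H_0^1(D)$ the weak solution of
\begin{equation}\label{eq:pde}
-\nabla\cdot(\alpha_d\nabla u_d)=f\quad\text{in }D,\qquad
\alpha_d(\Bx)=\begin{cases}\alpha_i&\text{if }|\Bx|<r_d(\arg\Bx),\\ 1&\text{otherwise.}\end{cases}
\end{equation}
This makes sense for every realization. By the energy estimate and the De Giorgi--Nash theorem, $u_d$ is bounded in $H^1(D)$, in $L^\infty(D)$ and locally in a H\"older norm, uniformly in $\By$ and $d$. If a sequence of coefficients converges in measure, then the solutions converge in $H^1(D)$, and hence locally uniformly.

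We denote by
\begin{equation*}
\cE_d=\{\By:\ R_-<r_d(\varphi)<R_+\text{ for all }\varphi\}
\end{equation*}
the event that the interface lies in the interior of $K$. It has positive probability whenever $R_-<r_0<R_+$. It is the whole parameter space if, in addition, the $y_j$ are bounded and $\sum_jb_j$ is small, as in \cite{Sca21}. We also fix $\eta_0>0$ so small that the annuli $K_t=\{R_--t\eta_0\le|\Bx|\le R_++t\eta_0\}$, $0\le t\le4$, are contained in $D\setminus\{0\}$.

\subsection{Dependence of the regularity on the decay}\label{ssec:main}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following holds.
\begin{enumerate}[(i)]
\item If $p\neq\frac32$, there are random variables $\Lambda_d$, $d\in\bbN\cup\{\infty\}$, such that
\begin{equation*}
\|\nabla u_d\|_{L^\infty(K)}\le\Lambda_d\|f\|_{L^\infty(D)}\ \text{ for all }f,\qquad \sup_d\bbE\,\Lambda_d^m<\infty\ \text{ for all }m\in\bbN.
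\end{equation*}
\item If $p<\frac32$, then almost surely the radial derivative $\partial_{|\Bx|}u_\infty$ and the angular flux $\alpha_\infty\partial_\varphi u_\infty$ are H\"older continuous on $K$. For such $p$, this statement and the case $d=\infty$ of (i) hold for every continuous periodic $r_0$.
\item If $p=\frac32$, there is a deterministic $\gamma_0\in(0,1)$ such that, almost surely on $\cE_\infty$, the following is true for every $f$ with $f=0$ on $K$ and $\int_{B_{R_-}}f\ne0$. No point of $\Gamma_\infty$ has a neighborhood in which $u_\infty$ is of class $C^{0,\gamma_0}$, and $\|\nabla u_d\|_{L^\infty(K)}\to\infty$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

For $p>\frac32$, part (i) is a rescaled form of known estimates for $C^{1,\gamma}$ interfaces. What is new is the range $p\le\frac32$. Across a circle, the continuous quantities are the radial flux and the angular derivative. Part (ii) says that roughness exchanges the roles of the two directions. It also says that the corner singularities of a polygonal star-shaped inclusion are removed by an arbitrarily small Brownian perturbation of its radius.

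\subsection{Formulation in logarithmic polar coordinates}\label{ssec:logpolar}

We write $\Bx=e^{\xi_2}(\cos\xi_1,\sin\xi_1)$. This change of variables does not depend on $\By$, and it preserves the Dirichlet form. The function $v(\xi)=u_d(\Bx)$ therefore solves
\begin{equation}\label{eq:logpolar}
-\nabla\cdot(a\nabla v)=g,
\end{equation}
where $g=e^{2\xi_2}f$ and
\begin{equation}\label{eq:a}
a(\xi)=\alpha_i\ \text{ if }e^{\xi_2}<r_d(\xi_1),\qquad a(\xi)=1\ \text{ otherwise.}
\end{equation}
For a function $W:\bbR\to\bbR$ we denote by $a_W$ the coefficient that equals $\alpha_i$ on $\{\xi_2<W(\xi_1)\}$ and $1$ elsewhere.

\section{Gradient bounds away from the critical decay}\label{sec:bounds}

Subsection \ref{ssec:laminate} bounds the gradient in terms of the distance of the coefficient from laminates. Subsection \ref{ssec:occupation} estimates this distance for $p<\frac32$, first on scales where the interface is rough and then on scales where a finite sum \eqref{eq:radius} looks like a polynomial. The two are combined in Subsection \ref{ssec:local}.

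\subsection{Coefficients close to laminates}\label{ssec:laminate}

Let $a$ be any measurable function with values in $\{1,\alpha_i\}$. For a unit vector $e$ we define
\begin{equation*}
\beta_e(\xi,\rho)=\inf_{\bar a}\ \rho^{-2}\,\big|\{a\neq\bar a\}\cap B_\rho(\xi)\big|,
\end{equation*}
where $\bar a$ ranges over the measurable functions with values in $\{1,\alpha_i\}$ that are constant on lines orthogonal to $e$. We omit the center $\xi$ when it is fixed, and write $\langle\,\cdot\,\rangle_\rho$ for the root mean square over $B_\rho$. To a solution $v$ of \eqref{eq:logpolar} we associate
\begin{equation*}
U=(a\partial_1v,\partial_2v),\qquad E(\rho)=\langle\nabla v\rangle_\rho+\rho\|g\|_{L^\infty(B_\rho)}.
\end{equation*}
We always have
\begin{equation}\label{eq:trivial}
E(\rho)\le (R/\rho)\,E(R)\qquad\text{for }\rho\le R.
\end{equation}
The next lemma is a version of the arguments of \cite{Dong,DX} for a finite range of scales.

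\begin{lemma}\label{lem:laminate}
Let $v\in H^1(B_R)$ solve \eqref{eq:logpolar} in $B_R$.
\begin{enumerate}[(i)]
\item There are $C,\theta>0$, depending only on $\alpha_i$, such that for every $e$ and $0<\rho\le R$
\begin{equation*}
E(\rho)\le C\exp\Big(C\int_\rho^R\beta_e(s)^\theta\,\frac{\mathrm{d}s}{s}\Big)E(R).
\end{equation*}
\item If $\beta_{e_1}(\xi,\rho)\le A\rho^\eps$ for all discs $B_\rho(\xi)\subset B_R$, then $\|U\|_{C^{0,\gamma}(B_{R/2})}\le CE(R)$, with $\gamma=\gamma(\alpha_i,\eps)>0$ and $C=C(\alpha_i,\eps,A,R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
After a rotation, $e=e_1$. Fix $\rho\le R$ and let $\bar a=\bar a(\xi_1)$ realize $\beta(\rho):=\beta_{e_1}(\rho)$; on each vertical chord of $B_\rho$ it takes the majority value of $a$. Let $w\in v+H_0^1(B_{\rho/2})$ solve $\nabla\cdot(\bar a\nabla w)=0$, and set $V=(\bar a\partial_1w,\partial_2w)$. By Meyers' theorem \cite{Mey}, there is $s>2$ such that the $L^s$-mean of $\nabla v$ over $B_{\rho/2}$ is at most $CE(\rho)$. With $\theta=\frac12-\frac1s$, the energy estimate for $v-w$ and H\"older's inequality give
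\begin{equation}\label{eq:compare}
\langle U-V\rangle_{\rho/2}\le C\beta(\rho)^\theta E(\rho)+C\rho\|g\|_{L^\infty(B_\rho)}.
\end{equation}

Difference quotients in $\xi_2$ show that $V_2$ belongs to $H^1_{\rm loc}$ and solves the same equation as $w$. Moreover $\partial_1V_1=-\bar a\,\partial_2V_2$ and $\partial_2V_1=\bar a\,\partial_1V_2$, so that $|\nabla V|\le C|\nabla V_2|$. Let $X_V(\rho)=\min_{c\in\bbR^2}\langle V-c\rangle_\rho$, and define $X_U$ likewise. The inequalities of Poincar\'e and Caccioppoli and the De Giorgi--Nash theorem yield, for $\tau\le\frac18$ and some $\gamma_1>0$,
\begin{equation*}
X_V(\tau\rho)\le C\tau\rho\,\langle\nabla V_2\rangle_{\tau\rho}\le C\operatorname*{osc}_{B_{2\tau\rho}}V_2\le C\tau^{\gamma_1}X_V(\rho/2).
\end{equation*}
We combine this with \eqref{eq:compare} and fix $\tau=\tau(\alpha_i)$ small enough to obtain
\begin{equation}\label{eq:excess}
X_U(\tau\rho)\le\tfrac12X_U(\rho)+C\beta(\rho)^\theta E(\rho)+C\rho\|g\|_{L^\infty(B_\rho)}.
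\end{equation}
The means $\bar U_\rho$ of $U$ over $B_\rho$ satisfy $|\bar U_{\tau\rho}|\le|\bar U_\rho|+\tau^{-1}X_U(\rho)$. Hence, for a large constant $C_1$, the quantity
\begin{equation*}
\Phi(\rho)=|\bar U_\rho|+2\tau^{-1}X_U(\rho)+C_1\rho\|g\|_{L^\infty(B_\rho)},
\end{equation*}
which is comparable to $E(\rho)$, satisfies $\Phi(\tau\rho)\le(1+C\beta(\rho)^\theta)\Phi(\rho)$. We iterate this from the radius $R/2$. Since $\beta(\rho)\le4\beta(s)$ for $\rho\le s\le2\rho$, the resulting sum is bounded by a multiple of the integral in (i). Radii between two steps are covered by \eqref{eq:trivial}. This proves (i).

In the situation of (ii), part (i) gives $E(\rho)\le CE(R)$ for all discs with center in $B_{R/2}$ and radius $\rho\le R/2$. Iterating \eqref{eq:excess} gives $X_U(\rho)\le C\rho^\gamma E(R)$ for these discs, and Campanato's criterion applies.
\end{proof}

\subsection{Distance of the interface from laminates}\label{ssec:occupation}

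For $0<\rho\le1$ let
\begin{equation*}
\omega_d(\rho)=\sup_{I,I'}\ \rho^{-1}\,|\{\varphi\in I:\ r_d(\varphi)\in I'\}|,
\end{equation*}
the supremum being over open intervals $I,I'$ of length $\rho$. In a disc $B_\rho(\xi^0)$, the coefficient \eqref{eq:a} satisfies $a(\xi)=a(\xi_1,\xi_2^0)$ unless $e^{\xi^0_2-\rho}\le r_d(\xi_1)\le e^{\xi_2^0+\rho}$. Therefore, for $\xi_2^0$ in a bounded set,
\begin{equation}\label{eq:betaomega}
\beta_{e_1}(\xi^0,\rho)\le C\omega_d(\rho).
\end{equation}
It will be important that the following estimate reaches slightly below the shortest wavelength in \eqref{eq:radius}.

\begin{lemma}\label{lem:occupation}
Let $p<\frac32$ and let $r_0$ be continuous. For every $M\ge1$ there are $\eps\in(0,1)$ and $C$ such that
\begin{equation*}
\bbP\big(\omega_d(\rho)>\rho^\eps\big)\le C\rho^M\qquad\text{whenever }0<\rho\le1\text{ and }\rho^{\eps-1}\le d\le\infty.
\end{equation*}
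\end{lemma}
\begin{proof}
Since $H<1$, we can choose $k\in\bbN$ with $k(1-H)\ge M+2$. We set $\eps=(4k^2+2k+1)^{-1}$ and allow constants to depend on $k$. We may assume $d\ge2k+2$, because otherwise $\rho$ is bounded from below.

\textsl{Step 1: joint densities.} Let $0<\delta\le 1$, and let $\varphi_0,\dots,\varphi_k$ have mutual distances in $[\delta,2]$. We claim that
\begin{equation}\label{eq:lnd}
\bbP\Big(\max_{1\le l\le k}|r_d(\varphi_l)-r_d(\varphi_0)|\le\rho\Big)\le C(\rho/\sigma)^k,\qquad\sigma:=\delta^H\min\{1,d\delta\}^{2k}.
\end{equation}
Let $n=\min\{\lfloor d/(2k+2)\rfloor,\lceil1/\delta\rceil\}$ and fix $l\ge1$. For $i\neq l$, the integer $n_i=\min\{n,\lfloor\pi/|\varphi_l-\varphi_i|\rfloor\}$ satisfies $c\min\{1,d\delta\}\le n_i|\varphi_l-\varphi_i|\le\pi$. With the Dirichlet kernel $D_n$, we define
\begin{equation*}
T_l(\varphi)=\frac{D_n(\varphi-\varphi_l)}{2n+1}\prod_{0\le i\le k,\ i\neq l}\frac{1-\cos n_i(\varphi-\varphi_i)}{1-\cos n_i(\varphi_l-\varphi_i)}.
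\end{equation*}
This trigonometric polynomial has degree at most $(k+1)n\le d/2$. It equals $1$ at $\varphi_l$, it vanishes at the other points, and $\|T_l\|_{L^2}\le Cn^{-1/2}\min\{1,d\delta\}^{-2k}$. Up to an additive constant it equals $g_{\Bz}$, where $\Bz$ is supported in $j\le2(k+1)n$ and $|\Bz|\le Cn^p\|T_l\|_{L^2}\le C/\sigma$.

Thus the matrix $A_{lj}=b_j(\psi_j(\varphi_l)-\psi_j(\varphi_0))$, with $1\le l\le k$ and $j\le2(k+1)n$, has a right inverse of norm at most $C/\sigma$. The log-concave vector $A\By$ then has covariance at least $c\sigma^2I$, and density at most $C\sigma^{-k}$. The remaining terms of \eqref{eq:radius} add an independent shift, and \eqref{eq:lnd} follows.

\textsl{Step 2: occupation measure.} Fix an interval $I$ of length $2\rho$ and let $\delta=\rho^{1+\eps}/(4k)$. Let $Q$ be the Lebesgue measure of the set of $\delta$-separated tuples in $I^{k+1}$ for which the event in \eqref{eq:lnd} occurs. Since $d\delta\ge c\rho^{2\eps}$, we have $\sigma\ge c\rho^{H+\eps+4k\eps}$, and so
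\begin{equation*}
\bbE Q\le C\rho^{k+1}\rho^{k(1-H)-k\eps-4k^2\eps}.
\end{equation*}
Suppose that $S=\{\varphi\in I:r_d(\varphi)\in I'\}$ has measure larger than $\rho^{1+\eps}$ for some $I'$ of length $\rho$. If we pick $\delta$-separated points of $S$ one after another, the points already chosen exclude a set of measure at most $2k\delta=\rho^{1+\eps}/2$. Hence $Q\ge(\rho^{1+\eps}/2)^{k+1}$. By Markov's inequality this has probability at most
\begin{equation*}
C\rho^{k(1-H)-(4k^2+2k+1)\eps}\le C\rho^{M+1}.
\end{equation*}
Modulo $2\pi$, every interval of length $\rho$ lies in one of $C/\rho$ fixed intervals of length $2\rho$. A union bound completes the proof.
\end{proof}

At smaller scales the interface has very sharp tips, and the direction of the laminate has to change. The next lemma shows that one change suffices, however large the curvature is.

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial of degree at most $n$, $n\ge2$. There are $\rho_1\in(0,\infty]$ and a unit vector $e$ such that, for the coefficient $a_P$ and with $C$ depending only on $n$,
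\begin{equation*}
\beta_{e_1}(0,\rho)\le C(\rho_1/\rho)^{1/n}\ \text{ for }\rho\ge\rho_1,\qquad\beta_e(0,\rho)\le C\rho/\rho_1\ \text{ for }\rho\le\rho_1.
\end{equation*}
\end{lemma}
\begin{proof}
Write $P(t)=\sum_ic_it^i$ and $T(\rho)=\max_{2\le i\le n}|c_i|\rho^{i-1}$. Define $\rho_1$ by $T(\rho_1)=1$, with $\rho_1=\infty$ if $P$ is affine. If $\rho\le\rho_1$, then $T(\rho)\le\rho/\rho_1$ and $|P(t)-c_0-c_1t|\le n\rho T(\rho)$ for $|t|\le\rho$. We take $e$ normal to the line $\xi_2=c_0+c_1\xi_1$. If $\rho\ge\rho_1$, then $t\mapsto P(\rho t)/\rho$ has a coefficient of modulus $T(\rho)\ge\rho/\rho_1$. By the Remez inequality, the set $\{|t|\le\rho:|P(t)|\le\rho\}$ has measure at most $C\rho\,T(\rho)^{-1/n}$. Over the complement of this set, $a_P$ is constant on the vertical chords of $B_\rho$.
\end{proof}

\subsection{The local Lipschitz estimate}\label{ssec:local}

\begin{proposition}\label{prop:local}
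Let $p\ne\frac32$. There are random variables $\Lambda_d\ge1$, with $\sup_d\bbE\Lambda_d^m<\infty$ for all $m$, with the following property. If $B_\rho(\Bx)\subset K_4$ and $w\in H^1(B_\rho(\Bx))$ solves $-\nabla\cdot(\alpha_d\nabla w)=h$, then
\begin{equation}\label{eq:local}
\|\nabla w\|_{L^\infty(B_{\rho/2}(\Bx))}\le\Lambda_d\big(\rho^{-1}\|\nabla w\|_{L^2(B_\rho(\Bx))}+\rho\|h\|_{L^\infty(B_\rho(\Bx))}\big).
\end{equation}
\end{proposition}
\begin{proof}
By Subsection \ref{ssec:logpolar} and Lebesgue's differentiation theorem, it suffices to prove $E(\rho)\le\Lambda_dE(R)$ for $\rho\le R\le1$ and for all centers $\xi^0$ that correspond to points of $K_4$. We write $\xi=\xi^0+(t,s)$.

\textsl{The case $p>\frac32$.} Let $Y=1+\|r_d\|_{C^{1,\gamma}}$, with $\gamma$ as in Lemma \ref{lem:radius}. In $B_\rho(\xi^0)$, the condition $e^{\xi_2}<r_d(\xi_1)$ reads $s<P(t)+O(Y\rho^{1+\gamma})$, where $P$ is affine and independent of $\rho$. Thus $\beta_e(\rho)\le CY\rho^\gamma$ for a fixed $e$. We use Lemma \ref{lem:laminate} below the radius $Y^{-1/\gamma}$ and \eqref{eq:trivial} above it. This gives the claim with $\Lambda_d=CY^{1/\gamma}$.

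\textsl{The case $p<\frac32$.} Fix $M\in\bbN$, let $\eps$ be given by Lemma \ref{lem:occupation}, and put $\rho_d=d^{-1/(1-\eps)}$, with $\rho_\infty=0$. Let $Y=1+\sum_jj^{-2}|y_j|$, which has moments of all orders. Let $\rho_*$ be the largest number of the form $2^{-k}$ with $\rho_*\le1/Y$ such that $\omega_d(\rho)\le\rho^\eps$ for all dyadic $\rho\in[\rho_d,\rho_*]$. Lemma \ref{lem:occupation} gives
\begin{equation}\label{eq:tail}
\bbP(\rho_*<\lambda)\le C\lambda^M\qquad\text{for all }\lambda>0.
\end{equation}
For all $\rho\in[\rho_d,\rho_*]$ we have $\beta_{e_1}(\rho)\le C\rho^\eps$ by \eqref{eq:betaomega}.

Now let $d<\infty$ and $\rho\le\min\{\rho_d,\rho_*\}$, so that $d\le\rho^{\eps-1}$. Choose $n\ge2$ with $\eps(n+3)\ge4$. The derivative of order $n+1$ of $r_d-r_0$ is bounded by $CYd^{n+3}$. For $|t|\le\rho$, the Taylor polynomial of degree $n$ at $\xi_1^0$ therefore approximates $r_d-r_0$ up to
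\begin{equation*}
CYd^{n+3}\rho^{n+1}\le CY\rho^{\eps(n+3)-2}\le CY\rho^2.
\end{equation*}
We also expand $r_0$ and $e^s$ to first order. In $B_\rho(\xi^0)$ the condition $e^{\xi_2}<r_d(\xi_1)$ then reads $s<P(t)+O(Y\rho^2)$, where $P$ has degree at most $n$ and is independent of $\rho$. Hence the bounds of Lemma \ref{lem:poly} hold for $a$ with the additional term $CY\rho\le C\rho/\rho_*$.

We have thus divided $(0,\rho_*]$ into at most three intervals. On each of them there is a fixed direction $e$ for which $\int\beta_e(\rho)^\theta\dd\rho/\rho$ is bounded by a deterministic constant. Lemma \ref{lem:laminate} and \eqref{eq:trivial} give $E(\rho)\le C_M\rho_*^{-1}E(R)$, where $C_M\ge 1$ and $\rho_*$ depends on $M$. We let $\Lambda_d$ be the infimum of $C_M\rho_*^{-1}$ over $M$. Its $m$-th moment is bounded by \eqref{eq:tail} with any $M>m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i) and (ii)]
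Part (i) follows from \eqref{eq:local} with $\rho=\eta_0$ and the energy estimate, after multiplying $\Lambda_d$ by a constant. The same bound holds on $K_3$. If $p<\frac32$, Lemma \ref{lem:occupation} and the Borel--Cantelli lemma show that, for some $\eps>0$, there is almost surely an $A<\infty$ with
\begin{equation}\label{eq:as}
\omega_\infty(\rho)\le A\rho^\eps\qquad\text{for all }0<\rho\le1.
\end{equation}
Part (ii) then follows from \eqref{eq:betaomega} and Lemma \ref{lem:laminate}(ii). For $p<\frac32$, the smoothness of $r_0$ was used only below the radius $\rho_d$, and $\rho_\infty=0$.
\end{proof}

Since \eqref{eq:local} is local, it also applies to the Helmholtz transmission problem of \cite{Sca21}.

\begin{corollary}
Let $p\ne\frac32$, and let $u\in H^1(D)$ solve $-\nabla\cdot(\alpha_d\nabla u)-\kappa^2u=0$ with $\kappa\in L^\infty(D)$. Then $\|\nabla u\|_{L^\infty(K)}\le C\Lambda_d\|u\|_{L^2(D)}$, where $C$ depends on $\kappa$ only through $\|\kappa\|_\infty$.
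\end{corollary}
\begin{proof}
Interior estimates bound $\|u\|_{L^\infty(K_4)}$ and $\|\nabla u\|_{L^2(K_4)}$ by $C\|u\|_{L^2(D)}$. We apply \eqref{eq:local} to the real and imaginary parts of $u$, with right hand side $\kappa^2u$.
\end{proof}

\section{The critical decay}\label{sec:critical}

In this section $p=\frac32$. At a fixed angle, the slope of the interface on the scale $2^{-k}$ then behaves like a random walk in $k$. It is large for most $k$, and on those scales the size of the gradient hardly changes. At exceptional angles, however, the interface follows a prescribed self-similar profile over many scales. Subsection \ref{ssec:profile} constructs a profile that amplifies gradients of every direction. Subsection \ref{ssec:occurrence} shows that this profile occurs, and Subsection \ref{ssec:blowup} concludes.

\subsection{A profile that amplifies every gradient}\label{ssec:profile}

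We identify $\bbR^2$ with $\mathbb{C}$. For $a$ with values in $\{1,\alpha_i\}$, we call $F=v+\mathrm{i}v^*\in H^1_{\rm loc}$ an \textsl{$a$-map} if $\nabla v^*=(-a\partial_2v,a\partial_1v)$. Then $\nabla\cdot(a\nabla v)=0$ and $\nabla\cdot(a^{-1}\nabla v^*)=0$. Equivalently, $F$ solves the Beltrami equation $\partial_{\bar\xi}F=\frac{1-a}{1+a}\overline{\partial_\xi F}$. We set
\begin{equation*}
\cM_F(\rho)=\rho^{-1}\max_{|\xi|\le\rho}|F(\xi)-F(0)|,
\end{equation*}
and we recall three facts from \cite{AIM}.
\begin{enumerate}
\item[(Q1)] A nonconstant $a$-map on a domain is locally injective outside a discrete closed subset (Sto\"ilow factorization, \cite[Sect.~5.5]{AIM}).
\item[(Q2)] An $a$-map that is injective on $B_{2\rho}$ is quasisymmetric on $B_\rho$ \cite[Sect.~3.6]{AIM}. That is, $|F(\xi)-F(\xi')|\le\eta_*(t)|F(\xi)-F(\xi'')|$ whenever $|\xi-\xi'|\le t|\xi-\xi''|$, for a homeomorphism $\eta_*$ of $[0,\infty)$ that depends only on $\alpha_i$.
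\item[(Q3)] An injective $a$-map on $\mathbb{C}$ is determined by its values at any two points \cite[Cor.~6.2.4]{AIM}.
\end{enumerate}
By (Q2) there is $C_0=C_0(\alpha_i)>0$ such that
\begin{equation}\label{eq:doubling}
\cM_F(\rho/2)\ge2^{-C_0}\cM_F(\rho)\qquad\text{if $F$ is injective on }B_{2\rho}.
\end{equation}
By (Q3), the difference of two injective $a$-maps on $\mathbb{C}$ is injective or constant \cite[Prop.~3.1]{ACFJ}. Hence those that vanish at $0$, together with the zero map, form a real vector space $\mathcal{V}(a)$. Its dimension is at most two, since $F\mapsto F(1)$ is injective on it.

Let $a_\pm$ equal $\alpha_i$ on $\{\pm\xi_1>0\}$ and $1$ elsewhere. We say that $a$ is \textsl{$\delta$-close} to $a'$ at the scale $\rho$ if $|\{a\ne a'\}\cap B_{\rho/\delta}|\le\delta\rho^2$.

\begin{lemma}\label{lem:profile}
There are $\ell\in\bbN$ and a function $W(t)=|t|\,W_0(\log_2|t|)$, with $W_0$ smooth and $\ell$-periodic, such that the following holds for $a$-maps $F$ that are injective on $B_{\rho/\delta}$.
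\begin{enumerate}[(i)]
\item If $\delta$ is small enough, $\rho\in2^{\ell\mathbb{Z}}$, and $a$ is $\delta$-close to $a_W$ at the scale $\rho$, then $\cM_F(2^{-\ell}\rho)\ge2\cM_F(\rho)$.
\item Let $\eta>0$. If $\delta$ is small enough depending on $\eta$, and $a$ is $\delta$-close to $a_+$ or $a_-$ at the scale $\rho$, then $\cM_F(\rho/2)\ge2^{-\eta}\cM_F(\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textsl{Step 1: exponents of a thin sector.} Let $\mathfrak{a}$ equal $\sigma>0$ on $(0,\vartheta)$ and $1$ on $(\vartheta,\pi)$. Let $\lambda=\lambda(\sigma)>0$ and $\Theta>0$ give the first eigenpair of $-(\mathfrak{a}\Theta')'=\lambda^2\mathfrak{a}\Theta$ with $\Theta(0)=\Theta(\pi)=0$. For small $\vartheta$, matching two sine functions at $\vartheta$ gives
\begin{equation*}
\lambda(\pi-\vartheta)+\arctan(\sigma^{-1}\tan\lambda\vartheta)=\pi,\qquad\text{so that}\qquad\lambda(\sigma)=1+(1-\sigma^{-1})\frac{\vartheta}{\pi}+O(\vartheta^2).
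\end{equation*}
Since $\alpha_i+\alpha_i^{-1}>2$, we can fix $\vartheta\in(0,\frac\pi2)$ such that
\begin{equation}\label{eq:exponents}
\lambda(\alpha_i)+\lambda(\alpha_i^{-1})<2.
\end{equation}

\textsl{Step 2: the profile.} Let $N$ be a large integer and $\ell=2N+2$. We choose $W_0$ with $|W_0|\le\cot\vartheta$, equal to $-\cot\vartheta$ on $[-N,0]$ and to $\cot\vartheta$ on $[-2N-1,-N-1]$. The graph of $W$ is a thin spike with a thin crater in its tip, at the bottom of which the pattern repeats. Consider the annuli
\begin{equation*}
\mathcal{A}_1=\{2^{-N}/\sin\vartheta<|\xi|<1\},\qquad\mathcal{A}_2=2^{-N-1}\mathcal{A}_1.
\end{equation*}
In each of them, $a_W$ takes one value on a sector of half-opening $\vartheta$ around a vertical half-axis, and the other value outside it. The ratio of the first value to the second is $\alpha_i$ in $\mathcal{A}_1$ and $\alpha_i^{-1}$ in $\mathcal{A}_2$. For $a_W^{-1}$ the two ratios are exchanged. We claim that, for large $N$,
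\begin{equation}\label{eq:amplify}
\cM_F(2^{-\ell})\ge4\cM_F(1)\qquad\text{for all }F\in\mathcal{V}(a_W).
\end{equation}

As $W$ is even, $\tilde F(\xi)=\overline{F(-\bar\xi)}$ belongs to $\mathcal{V}(a_W)$ together with $F$. Suppose first that $\tilde F=\pm F\ne0$. Let $w=v^*$ for the upper sign and $w=v$ for the lower one. Then $w$ is odd in $\xi_1$ and $2|w(\xi)|=|F(\xi)-F(-\bar\xi)|$. By injectivity, $w$ has no zero in $\{\xi_1>0\}$, and we may assume that it is positive there. By (Q2), $w(\xi)\ge c\rho\cM_F(\rho)$ if $|\xi|=\rho$ and $\xi_1\ge\rho/2$.

Let $\rho'<\rho''$ be the radii of one of the two annuli, and let $\mathfrak{a},\lambda,\Theta$ belong to the equation satisfied there by $w$. We use polar coordinates $(\rho,t)$ in $\{\xi_1>0\}$, with $t$ measured from the axis of the sector. The function
\begin{equation*}
I(\rho)=\int_0^\pi\mathfrak{a}(t)\Theta(t)w(\rho,t)\dd t
\end{equation*}
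is comparable to $\rho\cM_F(\rho)$. It solves $(\rho\partial_\rho)^2I=\lambda^2I$, so $\rho^{-\lambda}I(\rho)$ is a positive affine function of $\rho^{-2\lambda}$ on $[\rho',\rho'']$. Its value at $2\rho'$ is therefore at least $1-4^{-\lambda}$ times its value at $\rho''$. This gives
\begin{equation*}
\cM_F(2\rho')\ge c\,2^{N(1-\lambda)}\cM_F(\rho''),
\end{equation*}
with $c$ independent of $N$. Whether $w=v$ or $w=v^*$, one annulus contributes the exponent $\lambda(\alpha_i)$ and the other $\lambda(\alpha_i^{-1})$. The number of remaining dyadic scales in $[2^{-\ell},1]$ is bounded independently of $N$, and we use \eqref{eq:doubling} for them. We obtain
\begin{equation*}
\cM_F(2^{-\ell})\ge c\,2^{N(2-\lambda(\alpha_i)-\lambda(\alpha_i^{-1}))}\cM_F(1)\ge8\cM_F(1)
\end{equation*}
for large $N$, by \eqref{eq:exponents}. A general $F$ is the sum of $F_\pm=\frac12(F\pm\tilde F)$, and $\max_\pm\cM_{F_\pm}\le\cM_F\le2\max_\pm\cM_{F_\pm}$. This proves \eqref{eq:amplify}.

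\textsl{Step 3: compactness.} For $a=a_\pm$, the space $\mathcal{V}(a)$ is spanned by $\xi_1/a+\mathrm{i}\xi_2$ and $\xi_2-\mathrm{i}a\xi_1$. Hence $\cM_F$ is constant for its elements.

Suppose that (i) or (ii) fails for a sequence $\delta_n\to0$. After rescaling, we have $a_n$-maps $F_n$ that are injective on $B_{1/\delta_n}$, with $F_n(0)=0$ and $\cM_{F_n}(1)=1$, and that violate the inequality for $\rho=1$. By (Q2), a subsequence converges locally uniformly to an injective map $F$ on $\mathbb{C}$. By Caccioppoli's inequality it also converges weakly in $H^1_{\rm loc}$. Along a further subsequence, $a_n$ converges locally in measure to $a_W$, $a_+$ or $a_-$, so $F$ lies in the corresponding space $\mathcal{V}$. This contradicts \eqref{eq:amplify} or the constancy of $\cM_F$.
\end{proof}

\subsection{Occurrence of the profile}\label{ssec:occurrence}

We need a lower bound for shifted small ball probabilities that does not require Gaussian variables. For a countable partition $\mathcal{Q}$ we write $\operatorname{Ent}_\nu(\mathcal{Q})=-\sum_{Q\in\mathcal{Q}}\nu(Q)\log\nu(Q)$, and $\operatorname{KL}$ denotes the relative entropy.

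\begin{lemma}\label{lem:smallball}
Let $\mu$ be a log-concave probability measure on $\bbR^J$, let $\nu$ be a probability measure with mean $\Bh$, and let $\|\cdot\|$ be a seminorm. If $\mathcal{Q}$ is a countable Borel partition of $\bbR^J$ into sets of $\|\cdot\|$-diameter at most $\delta$, then
\begin{equation*}
\log\mu\{\By:\|\By-\Bh\|\le\delta\}\ge-\operatorname{Ent}_\nu(\mathcal{Q})-\operatorname{KL}(\nu\,|\,\mu).
\end{equation*}
\end{lemma}
\begin{proof}
The function $\phi(\Bz)=\log\mu\{\|\By-\Bz\|\le\delta\}$ is concave \cite{Pre}, and $\phi\ge\log\mu(Q)$ on each $Q\in\mathcal{Q}$. Jensen's inequality gives
\begin{equation*}
\phi(\Bh)\ge\sum_Q\nu(Q)\log\mu(Q)=-\operatorname{Ent}_\nu(\mathcal{Q})-\sum_Q\nu(Q)\log\frac{\nu(Q)}{\mu(Q)},
\end{equation*}
and the last sum is at most $\operatorname{KL}(\nu\,|\,\mu)$.
\end{proof}

For a fixed angle $\varphi$ and a finitely supported $\Bz$, we split the rescaled increments of $g_\Bz$ into a linear part and a remainder $Z_k$:
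\begin{equation}\label{eq:split}
2^k\big(g_\Bz(\varphi+2^{-k}t)-g_\Bz(\varphi)\big)=s_kt+Z_k(t),\qquad s_k=\sum_{j\le2^k}b_jz_j\psi_j'(\varphi).
\end{equation}
If the $z_j$ are independent and centered, with uniformly bounded eighth moments, then
\begin{equation}\label{eq:Z}
\bbE|s_{k+1}-s_k|^2\le C,\qquad\bbE\|Z_k\|^2_{C^{0,1/2}([-A,A])}\le C_A\quad\text{for every }A\ge1.
\end{equation}
The first bound holds because $j^2b_j^2\le C/j$. For the second, the squares of the coefficients of the $z_j$ in $Z_k(t)-Z_k(t')$ sum to at most
\begin{equation*}
C_A|t-t'|^2\,4^{-k}\sum_{j\le2^k}j+C4^k\sum_{j>2^k}j^{-3}\big(j2^{-k}|t-t'|\big)^{3/2}\le C_A|t-t'|^{3/2}.
\end{equation*}
Hence $\bbE|Z_k(t)-Z_k(t')|^8\le C_A|t-t'|^6$, and Kolmogorov's continuity criterion applies.

We abbreviate $r_{[n]}=r_{2^n}$. Given $0<\eta\le\eps\le\frac14$, we put
\begin{equation*}
L=\lceil\eta n\rceil,\qquad n_1=n+2L,\qquad n_2=n_1+\lceil\eps n\rceil,
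\end{equation*}
so that $n_2\le2n$ for large $n$. The deviation from the profile $W$ of Lemma \ref{lem:profile} is measured by
\begin{equation*}
\Delta_n(\varphi)=\max_{n_1\le k\le n_2}2^k\sup_{|t|\le2^{-k}}\big|r_{[3n]}(\varphi+t)-r_{[3n]}(\varphi)-r_{[n]}(\varphi)W(t)\big|.
\end{equation*}

\begin{proposition}\label{prop:occurrence}
For every $\delta>0$ there is $\eps\in(0,\frac14]$ such that the following holds for all $\eta\in(0,\eps]$ and all $n\ge n_0(\delta,\eta)$. Fix $y_1,\dots,y_{2^n}$ such that $\|r_{[n]}\|_\infty\le R_+$ and $\|r_{[n]}''\|_\infty\le2^{n+L}$. Let $\cS\subset[0,2\pi]$ be a measurable set on which $|r_{[n]}'|\le L$. Then, with respect to the remaining variables,
\begin{equation*}
\bbP\big(\Delta_n(\varphi)\ge2\delta\text{ for all }\varphi\in\cS\big)\le|\cS|^{-2}\,2^{-n/4}.
\end{equation*}
\end{proposition}
\begin{proof}
All vectors in this proof are indexed by $2^n<j\le2^{3n}$. Constants may depend on $\delta$ and $W$, but not on $\eps,\eta,n,\varphi$. Let $\chi:\bbR\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. We use the seminorm
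\begin{equation*}
\|\Bz\|_\varphi=\max_{n_1\le k\le n_2}2^k\sup_{|t|\le2^{-k}}|g_\Bz(\varphi+t)-g_\Bz(\varphi)|.
\end{equation*}
Changing $\By$ by $\Bz$ changes $\Delta_n(\varphi)$ by at most $\|\Bz\|_\varphi$.

\textsl{Step 1: a parameter that produces the profile.} Fix $\varphi\in\cS$ and let
\begin{equation*}
\Psi(t)=r_{[n]}(\varphi)W(t)\big(\chi(2^{n_1}t)-\chi(2^{n_2+L+1}t)\big)-\frac{r_{[n]}'(\varphi)}{L}\sum_{k=n+L+1}^{n_1}t\,\chi(2^kt).
\end{equation*}
For $|t|\le2^{-n_1}$ we have $\Psi(t)=r_{[n]}(\varphi)W(t)-r_{[n]}'(\varphi)t+O(2^{-n_2-L})$. Writing the first cutoff as a telescoping sum, we see that $\Psi(t)=\sum_k2^{-k}\Psi_k(2^kt)$. Here $k$ runs over the at most $4\eps n$ integers in $(n+L,n_2+L]$, and the $\Psi_k$ are supported in $[-2,2]$ with $\|\Psi_k\|_{C^3}\le C$.

We expand the periodic extension of $\Psi(\cdot-\varphi)$ as a constant plus $\sum_{j\ge1}b_jh_j\psi_j$. The $k$-th piece contributes at most $C4^{-k}(1+j2^{-k})^{-3}$ to $b_j|h_j|$, so
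\begin{equation*}
|h_j|\le Cj^{-1/2}\sum_k\min\{j2^{-k},2^k/j\}.
\end{equation*}
The sum over $k$ is bounded by a constant, and by $Cj2^{-n-L}$ if $j\le2^n$. Also, $\sum_jj^{-1}\min\{j2^{-k},2^k/j\}\le C$ for each $k$. Consequently
\begin{equation}\label{eq:h}
|h_j|\le Cj^{-1/2},\qquad\sum_jh_j^2\le C\eps n,\qquad\sum_{j\le2^n}jb_j|h_j|\le C2^{-L},\qquad\sum_{j>2^{3n}}b_j|h_j|\le C2^{-3n}.
\end{equation}
Let $\Bh=(h_j)_{2^n<j\le2^{3n}}$. By the last two bounds, $g_\Bh(\varphi+t)-g_\Bh(\varphi)=\Psi(t)+O(2^{-L}|t|+2^{-3n})$. By the bound on $r_{[n]}''$, we have $r_{[n]}(\varphi+t)-r_{[n]}(\varphi)=r_{[n]}'(\varphi)t+O(2^{-L}|t|)$ for $|t|\le2^{-n_1}$. Thus $\Delta_n(\varphi)\le C2^{-L}$ if $\By=\Bh$. For general $\By$ and large $n$ it follows that
\begin{equation}\label{eq:Delta}
\Delta_n(\varphi)\le\delta/2+\|\By-\Bh\|_\varphi.
\end{equation}

\textsl{Step 2: the probability at one angle.} Let $\mu$ be the law of $\By$. Let $\nu$ have the density $\prod_j(1+h_j\operatorname{sgn}(y_j)/\bbE|y_1|)$ with respect to $\mu$. For large $n$, each factor lies in $[0,2]$ by \eqref{eq:h}. The measure $\nu$ has mean $\Bh$, and $\operatorname{KL}(\nu\,|\,\mu)\le C|\Bh|^2\le C\eps n$. Under $\nu$, the bounds \eqref{eq:Z} hold for $\Bz=\By-\Bh$.

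For every integer $B\ge0$, the ball of radius $B$ in $C^{0,1/2}([-1,1])$ can be divided into at most $\exp(CB^2)$ Borel cells of diameter at most $\delta/4$ in the supremum norm \cite{KT}. For $n_1\le k\le n_2$ we record three labels of $\Bz$: the integer $\lfloor4s_k/\delta\rfloor$, the integer $B_k=\lceil\|Z_k\|_{C^{0,1/2}([-1,1])}\rceil$, and the cell of $Z_k$ in the ball of radius $B_k$. By \eqref{eq:split}, these labels define a partition $\mathcal{Q}$ into sets of $\|\cdot\|_\varphi$-diameter at most $\delta/2$.

An integer random variable $X$ has entropy at most $C+\log(1+\bbE|X|)$. By \eqref{eq:Z}, the second and third labels therefore have joint entropy at most $C$ for each $k$. The first labels are determined by $\lfloor4s_{n_1}/\delta\rfloor$, which has entropy at most $C\log n$, and by their successive differences, each of which has entropy at most $C$. By subadditivity, $\operatorname{Ent}_\nu(\mathcal{Q})\le C\eps n$ for large $n$. Lemma \ref{lem:smallball} and \eqref{eq:Delta} now give a constant $C_*$ such that
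\begin{equation}\label{eq:oneangle}
\bbP(\Delta_n(\varphi)\le\delta)\ge e^{-C_*\eps n}\qquad\text{for all }\varphi\in\cS.
\end{equation}

\textsl{Step 3: concentration.} Let $X=\int_\cS\chi(\Delta_n(\varphi)/\delta)\dd\varphi$. By \eqref{eq:oneangle}, $\bbE X\ge|\cS|e^{-C_*\eps n}$. Since $jb_j\le C2^{-n/2}$ for $j>2^n$, we have
\begin{equation*}
|X(\By+\Bz)-X(\By)|\le C\int_0^{2\pi}\sum_{k=n_1}^{n_2}2^k\int_{|t|\le2^{-k}}|g_\Bz'(\varphi+t)|\dd t\dd\varphi\le Cn\|g'_\Bz\|_{L^2}\le Cn2^{-n/2}|\Bz|.
\end{equation*}
By \eqref{eq:poincare} and Chebyshev's inequality, $\bbP(X=0)\le Cn^22^{-n}e^{2C_*\eps n}|\cS|^{-2}$. It remains to choose $\eps$ such that $e^{2C_*\eps}\le\sqrt2$.
\end{proof}

\subsection{Loss of H\"older regularity}\label{ssec:blowup}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
We write $r=r_\infty$ and choose the constants in the following order. Let $\delta_1\le\frac12$ be a power of two for which Lemma \ref{lem:profile}(i) holds, and put $\delta=R_-\delta_1^3/8$. Let $\eps$ be given by Proposition \ref{prop:occurrence} for this $\delta$, and put $\eta=\eps/(2\ell(1+4C_0))$. Let $\delta_2\le\frac12$ be such that Lemma \ref{lem:profile}(ii) holds for this $\eta$.

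\textsl{Step 1: selection of angles.} Consider \eqref{eq:split} with $\Bz=(y_1,\dots,y_{2^n})$. We call $k\le n$ \textsl{steep} at $\varphi$ if
\begin{equation*}
|s_k|\ge k^{1/4}\qquad\text{and}\qquad\sup_{|t|\le1/\delta_2}|Z_k(t)|\le k^{1/8}.
\end{equation*}
The variable $s_k$ is log-concave with variance comparable to $k$, so its density is at most $Ck^{-1/2}$. Together with \eqref{eq:Z}, this shows that $k$ fails to be steep with probability at most $Ck^{-1/4}$.

Let $I\subset[0,2\pi]$ be a nondegenerate closed interval with rational endpoints. Let $\cS_n$ be the set of $\varphi\in I$ at which $|r_{[n]}'|\le L$ and at most $L$ indices $k\le n$ are not steep. This set depends only on $y_1,\dots,y_{2^n}$. By Markov's inequality, $\bbP(\varphi\notin\cS_n)\to0$ uniformly in $\varphi\in I$. With Lemma \ref{lem:radius}, it follows that the inequalities
\begin{equation}\label{eq:events}
|\cS_n|\ge|I|/2,\qquad\|r_{[n]}''\|_\infty\le2^{n+L},\qquad\|r-r_{[n]}\|_\infty\le2^{L-n},\qquad\|r-r_{[3n]}\|_\infty\le2^{-5n/2}
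\end{equation}
hold with probability tending to one. On $\cE_\infty$ we also have $\|r_{[n]}\|_\infty\le R_+$ for large $n$. By Proposition \ref{prop:occurrence}, the following therefore holds almost surely on $\cE_\infty$: for every such $I$ there are infinitely many $n$ for which \eqref{eq:events} is true and $\Delta_n(\varphi_n)<2\delta$ for some $\varphi_n\in\cS_n$. We fix a realization with this property. From now on, constants may depend on it.

\textsl{Step 2: the associated map.} Let $f$ be as in the statement. Testing \eqref{eq:pde} with a radial cutoff shows that $u_\infty$ is not constant on $K$. On the simply connected strip $\bbR\times(\log R_-,\log R_+)$, the function $v$ is therefore the real part of a nonconstant $a$-map $F$.

Let $\gamma_0=1-\eps/(8\ell)$, and suppose that $u_\infty$ is of class $C^{0,\gamma_0}$ near a point of $\Gamma_\infty$. By Caccioppoli's inequality and Morrey's lemma, $F$ is of class $C^{0,\gamma_0}$ on an open set $\mathcal{N}$ that meets the curve $\zeta(\varphi)=(\varphi,\log r(\varphi))$, $0\le\varphi\le2\pi$. By (Q1) we can choose $I$ and $\rho_0>0$ such that, for every $\varphi\in I$, the disc $B_{\rho_0}(\zeta(\varphi))$ lies in $\mathcal{N}$ and $F$ is injective on it.

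Take $n$ and $\varphi=\varphi_n$ from Step 1, and move the origin to $\zeta(\varphi)$. Then $a=a_w$ with $w(t)=\log r(\varphi+t)-\log r(\varphi)$. Let $k_0$ be a large integer, independent of $n$. By the compactness of $I$ we have $\cM_F(2^{-k_0})\ge c$, with $c>0$ independent of $n$.

\textsl{Step 3: steep scales.} Let $k\in[k_0,n-L]$ be steep. By \eqref{eq:split} and \eqref{eq:events},
\begin{equation*}
2^k\big(r(\varphi+2^{-k}t)-r(\varphi)\big)=s_kt+O(k^{1/8})\qquad\text{for }|t|\le1/\delta_2.
\end{equation*}
If in addition $|t|\ge k^{-1/16}$, then $|s_kt|\ge k^{3/16}$. For $k_0$ large, $2^kw(2^{-k}t)$ then has the sign of $s_kt$ and modulus larger than $1/\delta_2$. So in $B_{2^{-k}/\delta_2}$ the coefficient $a$ agrees with $a_+$ or $a_-$ outside a vertical strip of width $2k^{-1/16}2^{-k}$. It is thus $\delta_2$-close to it at the scale $2^{-k}$, and Lemma \ref{lem:profile}(ii) gives $\cM_F(2^{-k-1})\ge2^{-\eta}\cM_F(2^{-k})$.

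\textsl{Step 4: amplifying scales.} Let $\rho=2^{-k}$, where $k\le n_2-\ell$ is a multiple of $\ell$ with $\rho/\delta_1\le2^{-n_1}$. For $|t|\le\rho/\delta_1$ and large $n$, the bound $\Delta_n(\varphi)<2\delta$ and \eqref{eq:events} give
\begin{equation*}
|r(\varphi+t)-r(\varphi)-r(\varphi)W(t)|\le3\delta\rho/\delta_1,\qquad\text{and so}\qquad|w(t)-W(t)|\le\frac{4\delta\rho}{R_-\delta_1}.
\end{equation*}
Integrating in $t$ and using the choice of $\delta$, we find that $a$ is $\delta_1$-close to $a_W$ at the scale $\rho$. Lemma \ref{lem:profile}(i) gives $\cM_F(2^{-k-\ell})\ge2\cM_F(2^{-k})$. There are at least $\eps n/\ell-C$ such $k$.

\textsl{Step 5: conclusion.} Steps 3 and 4 cover all but at most $4L+C$ of the dyadic steps between $2^{-k_0}$ and $2^{-n_2}$. For the remaining ones we use \eqref{eq:doubling}. Altogether,
\begin{equation*}
\cM_F(2^{-n_2})\ge c\,2^{\eps n/\ell-(1+4C_0)\eta n}=c\,2^{\eps n/(2\ell)}.
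\end{equation*}
On the other hand, H\"older continuity and $n_2\le2n$ give $\cM_F(2^{-n_2})\le C2^{(1-\gamma_0)n_2}\le C2^{\eps n/(4\ell)}$. This is a contradiction for large $n$.

Finally, $u_d\to u_\infty$ in $H^1(D)$. If $\|\nabla u_d\|_{L^\infty(K)}$ were bounded along a subsequence, then $u_\infty$ would be Lipschitz on $K$, which we have just excluded.
\end{proof}

\section{Point values as functions of the parameters}\label{sec:point}

We fix $f\in L^\infty(D)$ and $\Bx_0\in K$, and consider the quantity of interest $q_d(\By)=u_d(\Bx_0)$ of \cite{Sca21}. Subsection \ref{ssec:truncation} contains the sensitivity and truncation estimates. Subsection \ref{ssec:kink} treats the kink in the rough limit.

Both rely on the Dirichlet Green's function $G(\Bx_0,\cdot)$ of \eqref{eq:pde}. It belongs to $W_0^{1,s}(D)$ for $s<2$, and it is bounded by $C\log(2\operatorname{diam}D/|\Bx-\Bx_0|)$, uniformly in the realization \cite{DM}. We apply Caccioppoli's inequality and \eqref{eq:local} on discs of radius $c|\Bx-\Bx_0|$. For $p\ne\frac32$, $\Bx_0\in D$ and almost every $\Bx\in K_3$, this gives
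\begin{equation}\label{eq:green}
|\nabla G(\Bx_0,\Bx)|\le C\Lambda_d\,\kk(|\Bx-\Bx_0|),\qquad\kk(s):=s^{-1}\log(2\operatorname{diam}D/s).
\end{equation}
Let $\alpha,u,G$ and $\alpha',u'$ belong to two interfaces in $K_3$, with $\nabla u'$ bounded on $K_3$. Subtracting the two equations gives
\begin{equation}\label{eq:difference}
u'(\Bx_0)-u(\Bx_0)=\int_D(\alpha-\alpha')\,\nabla u'\cdot\nabla G(\Bx_0,\cdot)\dd\Bx.
\end{equation}

\subsection{Sensitivities and dimension truncation}\label{ssec:truncation}

\begin{theorem}\label{thm:point}
Let $p\neq\frac32$, $m\in\bbN$ and $\eps>0$. There is a constant $C$, independent of $d$, $J$ and $\Bx_0\in K$, such that:
\begin{enumerate}[(i)]
\item for $2\le d<\infty$, the function $q_d$ is differentiable almost everywhere on $\cE_d$, and
\begin{equation*}
\bbE\Big[\mathbf{1}_{\cE_d}\max_{j\le d}\big|b_j^{-1}\partial_{y_j}q_d\big|^m\Big]\le C;
\end{equation*}
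\item for $2\le J< d\le\infty$,
\begin{equation*}
\bbE\Big[\mathbf{1}_{\cE_d}\big|q_d-\bbE(q_d\,|\,y_1,\dots,y_J)\big|^2\Big]^{1/2}\le CJ^{-p+\eps}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d<\infty$, and let $\mathcal{O}\subset\bbR^d$ be the open set on which $R_--3\eta_0<r_d<R_++3\eta_0$. We write $\Bx(\varphi)=r_d(\varphi)(\cos\varphi,\sin\varphi)$. For $0<\delta\le\eta_0$, let $q^\delta$ and $\kk_\delta(\Bx)$ be the means of $u_d(\Bx')$ and $\kk(|\Bx-\Bx'|)$ over $\Bx'\in B_\delta(\Bx_0)$. For $\delta=0$ we take the values at $\Bx'=\Bx_0$, and we remove from $\mathcal{O}$ the hyperplane on which $\Bx_0\in\Gamma_d$.

By \eqref{eq:green} and \eqref{eq:difference}, $|q^\delta(\By')-q^\delta(\By)|$ is at most $C\Lambda_d(\By)\Lambda_d(\By')$ times the integral of $\kk_\delta$ over the region between the two interfaces. For fixed $d$, the first case in the proof of Proposition \ref{prop:local} shows that \eqref{eq:local} also holds with a constant that is locally bounded in $\By$. Hence $q^\delta$ is locally Lipschitz on $\mathcal{O}$, and differentiable almost everywhere. A measurable function of one variable is approximately continuous almost everywhere. So, for almost every $\By$ and every $\Bz\in\mathbb{Q}^d$, we have $\Lambda_d(\By+t\Bz)\to\Lambda_d(\By)$ along some sequence $t\to0$. Passing to the limit in the difference quotients, we obtain for almost every $\By\in\mathcal{O}$ and all $\Bz\in\bbR^d$
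\begin{equation}\label{eq:derivative}
|\nabla_\By q^\delta\cdot\Bz|\le C\Lambda_d^2\int_0^{2\pi}|g_\Bz(\varphi)|\,\kk_\delta(\Bx(\varphi))\dd\varphi.
\end{equation}

\textsl{Proof of (i).} Let $\varphi_0=\arg\Bx_0$ and $|\varphi-\varphi_0|\le\pi$. On $\mathcal{O}$ we have
\begin{equation*}
|\Bx(\varphi)-\Bx_0|\ge c\big(|\varphi-\varphi_0|+\big|r_d(\varphi)-|\Bx_0|\big|\big).
\end{equation*}
Since $d\ge2$, the density of $r_d(\varphi)$ is bounded uniformly in $d$ and $\varphi$. Using $\kk(s)\le Cs^{-1-1/(2m)}$, we find
\begin{equation*}
\bbE\big[\mathbf{1}_{\mathcal{O}}\,\kk_0(\Bx(\varphi))^m\big]^{1/m}\le C|\varphi-\varphi_0|^{-1+1/(2m)},
\end{equation*}
which is integrable in $\varphi$. By Minkowski's inequality, all moments of $\mathbf{1}_{\mathcal{O}}\int\kk_0(\Bx(\varphi))\dd\varphi$ are bounded. Now (i) follows from \eqref{eq:derivative} with $\delta=0$ and the Cauchy--Schwarz inequality.

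\textsl{Proof of (ii).} By the orthogonality of the $\psi_j$ and duality, \eqref{eq:derivative} implies
\begin{equation*}
\sum_{j\le d}b_j^{-2}|\partial_{y_j}q^\delta|^2\le C\Lambda_d^4\int_0^{2\pi}\kk_\delta(\Bx(\varphi))^2\dd\varphi.
\end{equation*}
We take $\delta=\eta_0J^{-p}$. By H\"older's inequality and the bound on the density of $r_d(\varphi)$, the expectation of the right hand side over $\mathcal{O}$ is at most $C_s\|\kk_\delta\|^2_{L^{2s}(D)}$, for any $s>1$. The kernel $\kk(|\cdot|)$ is locally in $L^t$ for all $t<2$. If $s$ is close to $1$, Young's convolution inequality therefore bounds this quantity by $CJ^{2\eps}$. Thus
\begin{equation}\label{eq:tailgrad}
\bbE\Big[\mathbf{1}_{\mathcal{O}}\sum_{J<j\le d}|\partial_{y_j}q^\delta|^2\Big]\le CJ^{-2p+2\eps}.
\end{equation}

Let $\cE'=\{R_--\eta_0<r_J<R_++\eta_0\}$, which depends only on $y_1,\dots,y_J$, and let $\mathcal{T}=\{\|r_d-r_J\|_\infty\ge\eta_0/2\}$. By Lemma \ref{lem:radius}, $\bbP(\mathcal{T})\le CJ^{-2p}$. With $\chi$ as in the proof of Proposition \ref{prop:occurrence}, set $\chi_J=\chi(2\|r_d-r_J\|_\infty/\eta_0)$. This cutoff equals $1$ outside $\mathcal{T}$, and its gradient is bounded by $C$ because $\sum_jb_j^2<\infty$. On $\cE'$ it is supported in $\mathcal{O}$.

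On $\cE'$ we apply \eqref{eq:poincare} to $\chi_Jq^\delta$ in the variables $y_{J+1},\dots,y_d$. We use \eqref{eq:tailgrad}, the bound $|q^\delta|\le C$, and $|q_d-\chi_Jq^\delta|\le C\Lambda_d\delta+C\mathbf{1}_{\mathcal{T}}$. The result is
\begin{equation*}
\bbE\Big[\mathbf{1}_{\cE'}\big|q_d-\bbE(q_d\,|\,y_1,\dots,y_J)\big|^2\Big]\le C\big(J^{-2p+2\eps}+\delta^2+\bbP(\mathcal{T})\big)\le CJ^{-2p+2\eps}.
\end{equation*}
The final bound extends to $d=\infty$ by dominated convergence. Since $\cE_d\setminus\cE'\subset\mathcal{T}$, part (ii) follows.
\end{proof}

The neglected part of the radius has size $J^{1/2-p}$ when $d\ge 2J$. Point values are therefore determined by the first $J$ parameters almost half an order more accurately than the interface itself. The exponent does not depend on the contrast.

\begin{remark}
Realizations of ReLU networks are dense in $L^2$ of the law of $(y_1,\dots,y_J)$. By Theorem \ref{thm:point}(ii), for any $N_p$ points of $K$ there is thus a network that reads only $J$ parameters and whose root mean square error on $\cE_d$, averaged over the points, is at most $CJ^{-p+\eps}$. The constant is independent of $d$ and $N_p$. This covers all three decays tested in \cite{Sca21}, where the input passes through a layer of width $10$ whatever the value of $d$. It is a statement on the number of inputs, and it does not bound the number of weights.
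\end{remark}

\subsection{Absence of the kink in the rough limit}\label{ssec:kink}

For finite $d$, the radial derivative of $u_d$ in general jumps across $\Gamma_d$. This produces the kink of $q_d$ along the hyperplane $\{\By:\Bx_0\in\Gamma_d\}$ that is studied in \cite{Sca19,Sca21}. For $p<\frac32$ and $d=\infty$ the jump is absent by Theorem \ref{thm:main}(ii), and so is the kink.

\begin{theorem}\label{thm:kink}
Let $p<\frac32$. Almost surely, for every $J\in\bbN$ and $\Bx_0\in K$, the function
\begin{equation*}
\Bz\mapsto q_\infty(z_1,\dots,z_J,y_{J+1},y_{J+2},\dots)
\end{equation*}
is continuously differentiable on the whole open set of $\Bz\in\bbR^J$ for which its argument lies in $\cE_\infty$. This includes those $\Bz$ for which $\Bx_0$ lies on the interface.
\end{theorem}
\begin{proof}
Fix $\By$ satisfying \eqref{eq:as}, and let $\Bz$ vary in a closed ball inside the open set. Constants may depend on $\By$ and on this ball. We write $r_\Bz$, $u_\Bz$, $G_\Bz$ and $q(\Bz)$ for the corresponding radius, solution, Green's function with pole $\Bx_0$, and point value. Let $U_\Bz$ and $V_\Bz$ be the fields $(a\partial_1,\partial_2)$ of $u_\Bz$ and $G_\Bz$ in logarithmic polar coordinates.

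The functions $r_\Bz-r_\infty$ are uniformly Lipschitz, so they vary by at most $C\rho$ on an interval of length $\rho$. Hence \eqref{eq:as} holds for all $r_\Bz$ with a common constant. By Lemma \ref{lem:laminate}, the estimates \eqref{eq:local} and \eqref{eq:green} hold uniformly in $\Bz$. By the same lemma, the fields $U_\Bz$ are uniformly H\"older continuous on $K$, and so are the $V_\Bz$ on compact subsets of $K\setminus\{\Bx_0\}$.

As $\Bz'\to\Bz$, the coefficients converge in measure. Thus $u_{\Bz'}\to u_\Bz$ in $H^1(D)$. Also $G_{\Bz'}\to G_\Bz$ as distributions, because point values converge for every bounded right hand side. With the uniform bounds, it follows that $U_{\Bz'}\to U_\Bz$ uniformly on $K$ and $V_{\Bz'}\to V_\Bz$ locally uniformly on $K\setminus\{\Bx_0\}$.

Between two interfaces, the product of the two coefficients is $\alpha_i$. Put $\mathcal{B}(U,V)=\alpha_i^{-1}U_1V_1+U_2V_2$. Then \eqref{eq:difference} becomes
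\begin{equation}\label{eq:quotient}
q(\Bz+te_j)-q(\Bz)=(1-\alpha_i)b_j\int_0^t\!\int_0^{2\pi}\mathcal{B}(U_{\Bz+te_j},V_\Bz)\big(\varphi,\log r_{\Bz+se_j}(\varphi)\big)\frac{\psi_j(\varphi)}{r_{\Bz+se_j}(\varphi)}\dd\varphi\dd s.
\end{equation}
By \eqref{eq:as}, each of these interfaces is within distance $\rho$ of $\Bx_0$ only for a set of angles of measure at most $C\rho^{1+\eps}$. We sum over dyadic distances and use \eqref{eq:green}. This shows that those angles contribute at most $C\rho^{\eps/2}$ to the inner integral, uniformly in $\Bz$, $s$ and $t$. Away from $\Bx_0$ the integrand is jointly continuous. The inner integral in \eqref{eq:quotient} is therefore continuous in $(\Bz,s,t)$. Hence
\begin{equation*}
\partial_{z_j}q(\Bz)=(1-\alpha_i)b_j\int_0^{2\pi}\mathcal{B}(U_\Bz,V_\Bz)\big(\varphi,\log r_\Bz(\varphi)\big)\frac{\psi_j(\varphi)}{r_\Bz(\varphi)}\dd\varphi
\end{equation*}
exists and is continuous in $\Bz$.
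\end{proof}

The last identity is a Hadamard formula in which no normal vector appears.

\section{Conclusions}

For a planar inclusion with a random Fourier radius, the gradient of the solution admits dimension-independent moment bounds for every decay $p>\frac12$ except $p=\frac32$. Above this value the interface is locally flat. Below it, the interface is so steep that the medium is locally a laminate. At the critical value the interface is approximately scale invariant, and it contains singular profiles that lower the H\"older exponent. For $p\neq\frac32$ we have deduced that point values depend on the first $J$ parameters up to an error $O(J^{-p+\eps})$, also where the mapping approach does not apply. For $p<\frac32$ their kink is an effect of truncating the series.

The proofs are two-dimensional, and the constants depend on the contrast. The negative result is proved for sources that vanish near the interface, and we do not claim that the truncation rate is optimal. The corresponding questions for rough surfaces in three dimensions remain open.

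\end{document}
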